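\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\MM}{{\mathbb M}}
\newcommand{\MT}{\widetilde{\mathbb M}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\EE}[1]{{\mathbb E}\left(#1\right)}
\newcommand{\PP}[1]{{\mathbb P}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\nmax}{n^{\max}}
\newcommand{\aaa}{{\mathbf a}}
\newcommand{\nnn}{{\mathbf N}}
\newcommand{\rhoe}{\hat\rho}
\newcommand{\Lo}{\Lambda_{\mathrm{open}}}
\newcommand{\Lb}{\Lambda_{\mathrm{blind}}}
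\newcommand{\Lp}{\Lambda_{\mathrm{pred}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stabilization of a quantum system with an unknown delay:\\
the photon box without predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stabilization of a photon number state in the truncated, lossless photon box, when the control pulses reach the cavity after an unknown constant delay. The known feedback schemes compensate the delay with a predictor, which needs its value. We ask what happens when the delay is ignored, in the feedback law and in the quantum filter alike. We prove that, for small enough feedback parameters chosen independently of the delay, the delay-free controller stabilizes the target almost surely, for every delay and every initial state of the cavity. If the detector has a known fault rate in $]0,1/2[$, the settling time is, with high probability, polynomial in the delay. The reason is that the mismatched filter can lengthen its own silences geometrically. Finally, for an ideal detector and under explicit conditions on the target, the phases and the gain, we compare the linearized loops. With the predictor, the largest Lyapunov exponent tends to $\log\cos\vartheta$ for long delays, where $\vartheta$ is the measurement phase per photon. Without it, the exponent is independent of the delay and strictly smaller than this limit.
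\end{abstract}

\section{Introduction}

Measurement-based feedback turns the random collapse caused by a quantum non-demolition (QND) measurement into a deterministic preparation. The photon box is the standard example. A stream of atoms measures the photon number of a cavity field, a quantum filter estimates the state of the field, and coherent pulses drive it to a chosen Fock state. The scheme was proposed in~\cite{dotsenko,mdr} and realized in~\cite{sayrin}.

The atoms need time to fly to the detector, so the loop contains a delay of $d$ steps. Convergence for $d=0$ is proved in~\cite{mdr}. Amini, Mirrahimi and Rouchon~\cite{amr} treat $d>0$ by means of the stochastic Smith predictor of~\cite{dotsenko}. They prove almost sure convergence for small feedback parameters, and show that the linearized loop has negative Lyapunov exponents. The approach is extended in~\cite{asd} to general QND systems with imperfect detection. These works use the exact value of $d$ twice: the predictor looks $d$ steps ahead, and the filter applies each pulse at the step where the cavity receives it. Their separation principle allows a wrong initial state in the filter, but not a wrong delay.

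In continuous time, Kashima and Yamamoto~\cite{ky} give a delay-dependent stability criterion, and Ge, Vu and Lee~\cite{gvl} compensate a known delay. In both cases the filter is driven by the input that the system really receives. Combes and Wiseman~\cite{cw} study the effect of a short, unnoticed delay on a qubit. Liang, Amini and Mason~\cite{lam} prove stabilization of spin systems when the physical parameters of the filter are wrong within a given range, without delay. We refer to~\cite{review} for a recent survey. To our knowledge, no earlier result gives one controller that stabilizes the photon box for all delays.

We ask here whether the delay has to be compensated, or even known. We take the controller designed in~\cite{mdr} for $d=0$, together with its filter, and connect it to a cavity with an arbitrary delay. We call it the \emph{blind} controller. There is good reason to expect it to fail. When it kicks the field and sees no response, it kicks again. The line then fills with kicks, and each of them can destroy the target after it has been reached. Prescribing $d$ favorable detections in a row would empty the line, but only yields a probability bound exponentially small in $d$.

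What rescues the controller is the confidence of its filter. After watching the target for $L$ steps, the filter is exponentially close to it. Whatever it sees next, it stays silent for $\gamma L$ further steps, with $\gamma>0$. One delay later, the cavity is therefore left alone for about $(1+\gamma)L$ steps, and we show that it spends this time at the target with a probability bounded below. About $\log d$ such successes empty the line. This resembles the exponential backoff of network protocols~\cite{mb}, although nobody put it into the design.

Section~\ref{sec:model} describes the model and the blind controller. Section~\ref{sec:open} deals with pulses that are already on their way, and that act in open loop. Proposition~\ref{prop:average} shows that, on average, a train of weak pulses of any length either hardly changes the populations or populates every Fock state.

In Section~\ref{sec:closed}, theorem~\ref{thm:conv} establishes almost sure convergence for every delay, for small feedback parameters that do not depend on the delay. Theorem~\ref{thm:time} gives a polynomial bound on the settling time when the fault rate of the detector is not zero. The division of the proof into local stability, escape from false equilibria and reachability follows~\cite{lam}. The uniformity in $d$ and the growth of silences are the new ingredients.

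Section~\ref{sec:rate} compares the linearized loops for an ideal detector. Under conditions satisfied by the numerical example of~\cite{amr}, theorem~\ref{thm:rate} computes the long-delay limit of the Lyapunov exponent of the predictor loop. It shows that, for long delays, the blind loop has the better exponent.

\section{A discrete-time Markov process with a mismatched filter}\label{sec:model}

As in~\cite{amr}, the cavity is lossless and truncated to $\nmax\geq1$ photons. Its Hilbert space has dimension $\nu=\nmax+1$ and basis $\ket0,\dots,\ket{\nmax}$. We set $\aaa\ket n=\sqrt n\ket{n-1}$, $\nnn=\aaa^\dag\aaa$, $\varphi_n=\varphi_0+n\vartheta$ and
$$
M_g=\cos(\varphi_0+\vartheta\nnn),\quad M_e=\sin(\varphi_0+\vartheta\nnn),\quad
D_\alpha=e^{\alpha\aaa^\dag-\alpha^*\aaa},\quad \DD_\alpha(\rho)=D_\alpha\rho D_\alpha^\dag .
$$
We keep the standing assumption of~\cite{amr}: the numbers $\cos^2\varphi_n$ are distinct and belong to $]0,1[$. It implies $|\cos j\vartheta|<1$ for $1\le j\le\nmax$.

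The detector exchanges the outcomes $g$ and $e$ with a known probability $\varsigma\in[0,1/2[$. The ideal model of~\cite{amr} is $\varsigma=0$, and the experimental value quoted there is about $0.1$. Following~\cite{dotsenko,asd}, let
$$
\MT_g(\rho)=(1-\varsigma)M_g\rho M_g+\varsigma M_e\rho M_e,\qquad
\MT_e(\rho)=(1-\varsigma)M_e\rho M_e+\varsigma M_g\rho M_g,
$$
and $\MM_s(\rho)=\MT_s(\rho)/\mathrm{Tr}\,\MT_s(\rho)$. Let $\FF_k$ be generated by the outcomes $s_0,\dots,s_{k-1}$. The cavity state starts from an arbitrary density matrix $\rho_0$ and obeys
\begin{equation}\label{eq:cavity}
\rho_{k+1}=\MM_{s_k}\DD_{\alpha_{k-d}}(\rho_k),\qquad
\PP{s_k=s\mid\FF_k}=\tr{\MT_s\DD_{\alpha_{k-d}}(\rho_k)},
\end{equation}
with $\alpha_k=0$ for $k<0$. We say that the pulse $\alpha_k$ is \emph{emitted} at time $k$ and \emph{arrives} at time $k+d$. We have $\EE{\rho_{k+1}\mid\FF_k}=\KK_{\alpha_{k-d}}(\rho_k)$, where $\KK_\alpha=\KK_0\DD_\alpha$ and $\KK_0=\MT_g+\MT_e$ multiplies the entry $(m,n)$ of a matrix by $\cos((m-n)\vartheta)$. The maps $\KK_\alpha$ are positive and fix the identity $\II$.

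The target is $\bar\rho=\ket{\bar n}\bra{\bar n}$. Write $F_n(\rho)=\bra n\rho\ket n$ for the populations and $F=F_{\bar n}$ for the fidelity. The blind controller consists of the filter
\begin{equation}\label{eq:filter}
\rhoe_{k+1}=\MM_{s_k}\DD_{\alpha_k}(\rhoe_k),\qquad \rhoe_0=\II/\nu,
\end{equation}
and of the feedback law of~\cite{mdr},
\begin{equation}\label{eq:law}
\alpha_k=\begin{cases}
\epsilon\,\tr{\bar\rho\,[\rhoe_k,\aaa]} & \text{if } F(\rhoe_k)\ge\eta,\\[1mm]
\underset{|\alpha|\le\bar\alpha}{\mathrm{argmax}}\ F(\DD_\alpha(\rhoe_k)) & \text{if } F(\rhoe_k)<\eta,
\end{cases}
\end{equation}
where ties are broken by any fixed rule. Pulses of the first kind are called \emph{corrections} and pulses of the second kind \emph{kicks}. The delay appears in neither~\eqref{eq:filter} nor~\eqref{eq:law}.

\paragraph{Conventions.} The parameters are chosen small in the order $\bar\alpha$, $\eta$, $\epsilon$. In particular all pulses have modulus at most $\bar\alpha$. Until the end of Section~\ref{sec:closed}, $C$ and $\theta\in]0,1[$ denote constants that depend only on the model $(\nmax,\bar n,\varphi_0,\vartheta,\varsigma)$. The positive constants $C_*$ and $c_*$ may also depend on $\bar\alpha$ and $\eta$. All of them may change from line to line. \emph{No constant and no smallness condition depends on $d$ or $\rho_0$.} When a statement starts from a time $t$, probabilities and expectations are conditional on $\FF_t$.

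\medskip
Let $p_n(s)=\mathrm{Tr}\,\MT_s(\ket n\bra n)$. These laws on $\{g,e\}$ are distinct, and $\underline p=\min_{n,s}p_n(s)>0$. A measurement acts on populations by Bayes' rule, and a weak pulse changes their square roots only slightly:
\begin{equation}\label{eq:pop}
F_n(\MM_s\rho)=\frac{p_n(s)F_n(\rho)}{\sum_m p_m(s)F_m(\rho)},\qquad
\Big|\sqrt{F_n(\DD_\alpha\rho)}-\sqrt{F_n(\rho)}\Big|\le C|\alpha| .
\end{equation}
The inequality holds because $\sqrt{F_n(\DD_\alpha\rho)}=\|\sqrt\rho\,D_\alpha^\dag\ket n\|$. As in~\cite{csr}, we use square roots of populations to measure distances to Fock states:
$$
R_m(\rho)=\sum_{n\ne m}\sqrt{F_n(\rho)/F_m(\rho)},\qquad R=R_{\bar n},
$$
with $R_m=\infty$ if $F_m=0$. Then $(1-F_m)/F_m\le R_m^2\le\nu(1-F_m)/F_m$. Since $|\bra n\rho\ket{\bar n}|^2\le F_nF$, every correction satisfies
\begin{equation}\label{eq:corr}
|\alpha_k|\le C\epsilon\min\big(1,R(\rhoe_k)\big).
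\end{equation}

\section{Open loop dynamics}\label{sec:open}

At time $t$, the pulses that will arrive before $t+d$ are already decided. Over this window the mean cavity state is thus obtained by composing known maps $\KK_\alpha$. We need estimates that do not depend on the length of the window.

\subsection{Average effect of a train of weak pulses}

\begin{prop}\label{prop:average}
Let $\varrho_0$ be a density matrix and $\varrho_{j+1}=\KK_{\beta_j}(\varrho_j)$ for $0\le j<l$, where $|\beta_j|\le\bar\alpha$. Set $S=\sum_{j<l}|\beta_j|^2$.
\begin{itemize}
\item[(a)] For small $\bar\alpha$, if $S\le1$ then $|F_n(\varrho_l)-F_n(\varrho_0)|\le C\sqrt S$ for every $n$.
\item[(b)] For every $x\in]0,1]$ there is $c_1>0$, depending only on $x$ and the model, such that for all small enough $\bar\alpha$, $\sqrt S\ge x$ implies $\varrho_l\ge2c_1\II$.
\end{itemize}
\end{prop}

The proof eliminates the coherences adiabatically, as in the computation of quantum jump rates~\cite{bbt}. The point is that all trains of weak pulses lead to the same Markov generator, up to a change of clock.

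\begin{proof}
Let $\LL_\beta=[\beta\aaa^\dag-\beta^*\aaa,\,\cdot\,]$, so that $\DD_\beta=e^{\LL_\beta}$, and let $\diag$ denote the diagonal part. For a diagonal matrix $P$, the matrix $\LL_zP$ is supported by the two first off-diagonals, and
$$
\KK_0\LL_zP=\LL_{z\cos\vartheta}P,\qquad
\diag(\LL_\beta\LL_zP)=2\,\mathrm{Re}(\beta z^*)\,GP .
$$
Here $GP=-[\aaa^\dag,[\aaa,P]]=-[\aaa,[\aaa^\dag,P]]$; the two expressions agree because $[\aaa,\aaa^\dag]$ is diagonal. The map $G$ is the generator of the irreducible Markov chain on $\{0,\dots,\nmax\}$ that jumps between $n-1$ and $n$ at rate $n$ in both directions.

Assume first that $S\le2$. Define $z_0=0$, $u_0=0$ and
$$
z_{j+1}=(z_j+\beta_j)\cos\vartheta,\qquad u_{j+1}=u_j+|z_j+\beta_j|^2-|z_j|^2,\qquad b_j=|\beta_j|+|z_j| .
$$
Since $|\cos\vartheta|<1$, we have $\max b_j\le C\max|\beta_j|$, $\sum b_j^2\le CS$ and $|u_j|\le CS$. Moreover $\sum_{j<l}|z_j|^2\le\cos^2\vartheta\sum_{j<l}|z_j+\beta_j|^2$. By the triangle inequality in $\ell^2$, this gives
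\begin{equation}\label{eq:clock}
u_l\ge\sin^2\vartheta\sum_{j<l}|z_j+\beta_j|^2\ge\tfrac14S\sin^2\vartheta .
\end{equation}
Write $\varrho_j=P_j+\LL_{z_j}P_j+E_j$ with $P_j=\diag\varrho_j$, so that $E_j$ has zero diagonal. In Frobenius norm,
$$
\DD_{\beta_j}(\varrho_j)=P_j+\LL_{z_j+\beta_j}P_j+E_j+\big(\LL_{\beta_j}\LL_{z_j}+\tfrac12\LL_{\beta_j}^2\big)P_j+O\big(b_j\|E_j\|+b_j^3\big).
$$
We apply $\KK_0$, which is a strict contraction on matrices with zero diagonal, and separate the diagonal from the rest. For small $\bar\alpha$ we obtain
$$
P_{j+1}=e^{(u_{j+1}-u_j)G}P_j+O\big(b_j\|E_j\|+b_j^3\big),\qquad
\|E_{j+1}\|\le\theta\|E_j\|+Cb_j^2 .
$$
Hence $\sum_j\|E_j\|\le C$. The maps $e^{(u_l-u_j)G}$ are uniformly bounded, so summing the errors gives
\begin{equation}\label{eq:heat}
\|P_l-e^{u_lG}P_0\|\le C\max_j|\beta_j|,\qquad \|\varrho_l-P_l\|\le\theta^l+C\bar\alpha .
\end{equation}
Since $\max|\beta_j|\le\sqrt S$ and $u_l\le CS$, this proves (a).

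For (b), the inequality $\varrho\ge2c_1\II$ is preserved by every $\KK_\beta$. We may therefore cut the train at the first $l$ for which $S\ge x^2$. Then $S\le2$ and $l\ge x^2/\bar\alpha^2$. By~\eqref{eq:clock} and irreducibility, $e^{u_lG}P_0\ge3c_1\II$ for some $c_1>0$ depending only on $x$ and the model. Both errors in~\eqref{eq:heat} tend to zero with $\bar\alpha$.
\end{proof}

\subsection{Persistence of Fock states}

\begin{prop}\label{prop:hold}
Let $t\le t'\le t+d$, let $\tau\ge t$ be a stopping time, and let $x\in]0,1]$. Assume that, for some $m$,
$$
1-F_m(\rho_t)\le x,\qquad \sum_{t\le k<t'}|\alpha_{k-d}|^2\le x^2,\qquad
\mathbb E\Big(\sum_{t'\le k<\tau}|\alpha_{k-d}|\Big)\le x .
$$
Then, for every $y>0$, the probability that $1-F_m(\rho_k)>y$ for some $k\in[t,\tau]$ is at most $Cx/y$.
\end{prop}

\begin{proof}
We use a predicted population, as in~\cite{amr}, but only as a tool of analysis. Put $U_k=\EE{F_m(\rho_{t'})\mid\FF_k}$ for $t\le k\le t'$ and $U_k=F_m(\rho_k)$ for $k\ge t'$. By proposition~\ref{prop:average}(a), $|U_k-F_m(\rho_k)|\le Cx$. The process $U_k$ is a martingale up to $t'$. Afterwards $\EE{U_{k+1}\mid\FF_k}\ge U_k-C|\alpha_{k-d}|$ by~\eqref{eq:pop}. It remains to apply the maximal inequality~\eqref{eq:max} of Appendix~\ref{app:stoch} to $1-U_k+Cx$, which dominates $1-F_m(\rho_k)$.
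\end{proof}

\section{Feedback stabilization with an unknown delay}\label{sec:closed}

\subsection{Global convergence in closed-loop}

\begin{thm}\label{thm:conv}
Let $\varsigma\in[0,1/2[$ and $\bar n\in\{0,\dots,\nmax\}$. Take $\bar\alpha>0$ small enough, then $\eta>0$ small enough, then $\epsilon\ge0$ small enough, the three thresholds being independent of $d$ and $\rho_0$. Then, for every delay $d\ge0$ and every $\rho_0$, the closed loop~\eqref{eq:cavity}--\eqref{eq:law} satisfies $\rho_k\to\bar\rho$, $\rhoe_k\to\bar\rho$ and $\alpha_k\to0$ almost surely.
\end{thm}

\begin{proof}
We measure the load of the line and the confidence of the filter by
$$
B_t=\Big(\sum_{t-d\le k<t}|\alpha_k|^2\Big)^{1/2},\qquad h_t=-\log\lambda_{\min}(\rhoe_t),
$$
where $\lambda_{\min}$ is the smallest eigenvalue. Since $\MT_s(\II)\ge\underline p\,\II$, we have
\begin{equation}\label{eq:h}
h_{t+1}\le h_t+C,
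\end{equation}
and $h_t$ is always finite. The loop is said to be \emph{$x$-locked} at time $t$ if
$$
1-F(\rho_t)\le x,\qquad R(\rhoe_t)\le x,\qquad B_t\le x .
$$
Constants $\mu<1$, $x_0$, $\gamma$ and $L_0$, all independent of $d$, are fixed below. We say that a \emph{quiet run of length $L$} ends at time $t$ if
$$
F(\rho_t)\ge\tfrac12\qquad\text{and}\qquad R(\rhoe_{t-L+j})\le\mu^j\quad\text{for }0\le j\le L .
$$
The proof rests on four lemmas:
\begin{itemize}
\item by lemma~\ref{lem:lock}, an $x_0$-locked loop converges with probability at least $3/4$;
\item by lemma~\ref{lem:wake}, if $B_t\le x_0/2$, then with probability at least $c_*$ a kick is emitted or the loop becomes $x_0$-locked;
\item by lemma~\ref{lem:seed}, if a kick is emitted at $t$ or if $B_t>x_0/2$, then a quiet run of length $L_0$ follows with probability at least $c_*$;
\item by lemma~\ref{lem:grow}, such a run leads to an $x_0$-locked loop with probability at least $(d+2)^{-C_*}$.
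\end{itemize}
Thus the conditional probability of convergence given $\FF_t$ is bounded below by a positive number that does not depend on $t$ or on the past. By L\'evy's zero-one law, convergence is almost sure. The next three subsections prove the lemmas.
\end{proof}

\subsection{Local stability}

If $F_m(\rho_k)\ge1-r$, the conditional law of $s_k$ is within $r+C\bar\alpha$ of $p_m$. Also $\sum_s\sqrt{p_m(s)p_n(s)}<1$ for $n\ne m$. By~\eqref{eq:pop}, there is therefore $\mu\in]0,1[$ such that, for small $r$ and $\bar\alpha$,
\begin{equation}\label{eq:contract}
\EE{R_m(\MM_{s_k}\DD_\beta\varrho)\mid\FF_k}\le\mu^3R_m(\varrho)+C|\beta|
\end{equation}
whenever $F_m(\rho_k)\ge1-r$, and $\varrho$, $\beta$ are $\FF_k$-measurable with $R_m(\varrho)\le1$ and $|\beta|\le\bar\alpha$. We fix such an $r\le1/(2\nu)$, so that $F_m\ge1-r$ implies $R_m\le1$. We also take it small enough for~\eqref{eq:Phi} and~\eqref{eq:w} below. All these conditions involve only the model.

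If $R(\rhoe_k)\le1$, then $F(\rhoe_k)\ge1/2$ and $\alpha_k$ is a correction. By~\eqref{eq:pop}, \eqref{eq:corr} and~\eqref{eq:contract}, for small $\epsilon$ and with $K=2/\sqrt{\underline p}$, we then have
\begin{align}
R(\rhoe_{k+1})&\le K R(\rhoe_k) &&\text{for both outcomes},\label{eq:K}\\
\EE{R(\rhoe_{k+1})\mid\FF_k}&\le\mu^2R(\rhoe_k) &&\text{if } F(\rho_k)\ge1-r.\label{eq:mu}
\end{align}

\begin{lem}\label{lem:lock}
Assume that $1-F(\rho_t)\le x$ and $R(\rhoe_t)\le x$, where $0<x\le r$. Let $\tau$ be the first $k\ge t$ such that $1-F(\rho_k)>r$ or $R(\rhoe_k)>\mu^{k-t}$.
\begin{itemize}
\item[(a)] If $\sum_{t\le k<t+L}|\alpha_{k-d}|\le x$ whatever the outcomes, then $\PP{\tau\le t+L}\le Cx/r$.
\item[(b)] If $B_t\le x$ and $0<y\le r$, then with probability at least $1-Cx/y$ we have $\tau=\infty$ and $1-F(\rho_k)\le y$ for all $k\ge t$. Moreover, for $k\ge t+d$,
\begin{equation}\label{eq:decay}
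\EE{\big(R(\rho_k)+R(\rhoe_k)+B_k\big)\mathbf 1_{\tau>k}}\le C\mu^{k-t-d},
\end{equation}
and the loop converges almost surely on $\{\tau=\infty\}$.
\end{itemize}
\end{lem}

\begin{proof}
By~\eqref{eq:mu}, the process $\mu^{-2(k-t)}R(\rhoe_k)$ stopped at $\tau$ is a super-martingale. It exceeds $1$ if the filter causes the stop, so this event has probability at most $x$. With~\eqref{eq:corr} we also get
$$
\mathbb E\Big(\sum_{t\le k<\tau}|\alpha_k|\Big)\le\frac{C\epsilon x}{1-\mu^2}\le x .
$$
Proposition~\ref{prop:hold}, with $t'=t$ and the stopping time $\min(\tau,t+L)$, gives (a). With $t'=t+d$ and the stopping time $\tau$, it gives the first claim of (b).

On $\{\tau>k\}$ we have $|\alpha_j|\le C\mu^{j-t}$ for $t\le j\le k$. This bounds the term $B_k$ in~\eqref{eq:decay}, and the term $R(\rhoe_k)$ is bounded by definition of $\tau$. By~\eqref{eq:contract}, the numbers $v_k=\EE{R(\rho_k)\mathbf 1_{\tau>k}}$ satisfy $v_{t+d}\le1$ and $v_{k+1}\le\mu^3v_k+C\mu^{k-t-d}$. This proves~\eqref{eq:decay}. Summing it over $k$ gives the convergence.
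\end{proof}

We now fix $x_0\in]0,r]$ so small that the failure probabilities in lemma~\ref{lem:lock} and proposition~\ref{prop:hold} are at most $1/4$ for $x=x_0$ and $y=r$. We also require the bound of proposition~\ref{prop:average}(a) to be at most $1/4$ for $\sqrt S\le x_0$. Then we take $c_1\le\min(1/8,1/\nu)$ from proposition~\ref{prop:average}(b) with $x=x_0/2$. Both numbers depend only on the model. Together, the two parts of proposition~\ref{prop:average} show that, \emph{whatever pulses the line contains},
\begin{equation}\label{eq:return}
F(\rho_t)\ge\tfrac12,\quad t\le t_1\le t+d\quad\Longrightarrow\quad
\EE{F(\rho_{t_1})}\ge2c_1,\quad\text{hence}\quad\PP{F(\rho_{t_1})\ge c_1}\ge c_1 .
\end{equation}

\subsection{Prescribed outcomes and choice of the parameters}

Each outcome has conditional probability at least $\underline p$. We may thus \emph{prescribe} at most $j$ outcomes, in a way that depends on the past, at the cost of a factor $\underline p^{\,j}$ in probability.

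For each $m$, the law of large numbers under $p_m$ provides a finite word along which $\prod p_n(s)/p_m(s)\le1/2$ for all $n\ne m$. Let $\omega_m$ be its periodic repetition. In the absence of pulses, any $j$ consecutive outcomes of $\omega_m$ multiply $(1-F_m)/F_m$ by at most $C\theta^j$.

The maps $(\varrho,\alpha)\mapsto\MM_s\DD_\alpha(\varrho)$ are Lipschitz. Over a bounded number of steps with given outcomes, deleting small pulses therefore has a uniformly small effect. We use this once for all pulses, in (P1). Otherwise we use it only to neglect corrections, finitely many times and over at most $C_*$ steps. This is legitimate because $\epsilon$ is chosen last.

\begin{itemize}
\item[(P1)] \emph{There is $J$ such that, for small $\bar\alpha$, if $F_m(\rho_t)\ge c_1$ and the outcomes follow $\omega_m$ from $t$ on, then $1-F_m(\rho_k)\le x_0$ for $k\ge t+J$, as long as they do so.}

Choose $J$ with $C\theta^J/c_1\le x_0/2$. For small $\bar\alpha$ the claim holds on $[t+J,t+2J]$. Then iterate.

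\item[(P2)] \emph{For small $\bar\alpha$ there is $f\in]0,1/\nu]$, independent of the small parameter $\eta$, such that every kick satisfies}
$$
f\le F(\DD_{\alpha_k}\rhoe_k)\le\tfrac12,\qquad |\bra nD_{\alpha_k}\ket m|^2\ge f\quad\text{for all }m,n .
$$
The leading Taylor term of $\bra nD_\alpha\ket m$ has modulus proportional to $|\alpha|^{|n-m|}$. So no entry of $D_\alpha$ vanishes for $0<|\alpha|\le\bar\alpha$, if $\bar\alpha$ is small. The mean of $F(\DD_\alpha\varrho)$ over the circle $|\alpha|=\bar\alpha$ equals $\sum_nF_n(\varrho)|\bra{\bar n}D_{\bar\alpha}\ket n|^2$. This gives the lower bound on the maximum, which is also found in~\cite{mdr,amr}. For small $\eta$, \eqref{eq:pop} then keeps $|\alpha_k|$ away from $0$, and compactness gives the bound on the entries. Finally, $F(\DD_{\alpha_k}\rhoe_k)\le(\sqrt\eta+C\bar\alpha)^2\le1/2$.
\end{itemize}
We now fix $\bar\alpha$. Take $J_1$ so large that $\KK_0^{J_1}(\varrho)$ is within $f/8$ of $\diag\varrho$ in trace norm for every state $\varrho$, and that the following property holds.
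\begin{itemize}
\item[(P3)] \emph{A state with $F_m\ge f/2$ that undergoes between $J_1$ and $C_*$ outcomes of $\omega_m$, and no kick, ends within $f/2$ of $\ket m\bra m$ in trace norm. A kick applied to it then leaves all populations at least $f/2$.}

The first part holds with $f/4$ in the absence of pulses if $J_1$ is large, and corrections are negligible. The second part follows from (P2).

\item[(P4)] \emph{For small $\eta$, no kick is emitted up to time $J_1$, and two kicks are more than $J_1$ steps apart.}

Initially, and just after a kick, the filter has fidelity at least $f$. Each outcome multiplies it by at least $\underline p$. It suffices to take $2\eta\le f\underline p^{J_1}$.
\end{itemize}
We now fix $\eta$, so small that in addition $(1-F)/F\le C/f$ implies $F\ge2\eta$, where $C$ is the constant attached to the words $\omega_m$. The last two properties hold for each given $y>0$, when $\epsilon$ is small enough.
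\begin{itemize}
\item[(P5)] \emph{If $F_m(\rhoe_t)\ge y$ for some $m\ne\bar n$ and the outcomes follow $\omega_m$, a kick is emitted within a time that depends only on $y$, $\eta$ and the model.}

Otherwise the fidelity of the filter would be below $\eta$ as soon as $C\theta^j/y\le\eta/2$.

\item[(P6)] \emph{There is $T(y)$ such that, whatever $\rhoe_t$ is, if the outcomes follow $\omega_{\bar n}$ from $t$ on, then $R(\rhoe_k)\le y$ for $k\ge t+T(y)$, as long as they do so.}

Take $T(y)=2T_1$ with $T_1$ large. It suffices to treat $k=t+2T_1$. Suppose that a kick is emitted in $[t,t+T_1]$. Then, $j$ steps later, $(1-F)/F\le C\theta^j/f$ up to the effect of corrections, and no other kick occurs. If there is no kick in $[t,t+T_1]$, then $F(\rhoe_t)\ge\eta$. The ratio at time $t+j$ is then at most $C\theta^j/\eta$ up to the same error, which excludes kicks for $j\ge T_1$ as well. In both cases the final ratio is at most $C\theta^{T_1}/\eta$, up to an error that vanishes with $\epsilon$.
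\end{itemize}
Finally, before choosing $\epsilon$, we set
$$
T=\max(J,T(x_0)),\qquad \gamma=\min\Big(1,\frac{\log(1/\mu)}{\log K}\Big),\qquad L_0=\lceil2(T+1)/\gamma\rceil .
$$

\subsection{Reaching the target and emptying the line}

The first lemma deals with the false equilibria, where the filter is at the target and the cavity is in another Fock state.

\begin{lem}\label{lem:wake}
If $B_t\le x_0/2$, then with probability at least $c_*$, within $C_*(h_t+1)$ steps, a kick is emitted or the loop is $x_0$-locked.
\end{lem}

\begin{proof}
Choose $m$ with $F_m(\rho_t)\ge1/\nu$, and prescribe $\omega_m$ until $t_1=t+T$. If a kick is emitted meanwhile, we are done. Otherwise $B_{t_1}\le x_0/2+C\epsilon T\le x_0$, and $1-F_m(\rho_{t_1})\le x_0$ by (P1). If $m=\bar n$, the loop is $x_0$-locked by (P6).

Assume now that $m\ne\bar n$. Let $\varrho_k$ be an auxiliary solution of~\eqref{eq:filter}, driven by the same pulses and outcomes as $\rhoe_k$, with $\varrho_{t_1}=\ket m\bra m$. Let $\tau$ be the first $k\ge t_1$ at which one of the following occurs:
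$$
\text{(i) } R(\rhoe_k)>r,\qquad\text{(ii) } 1-F_m(\rho_k)>r,\qquad\text{(iii) } R_m(\varrho_k)>r .
$$

\emph{The corrections emitted before $\tau$ have a small sum.} For $n\ne\bar n$, the function
$$
\lambda_n(b)=\sum_sp_m(s)\big(p_n(s)/p_{\bar n}(s)\big)^{b/2}
$$
is strictly convex and equals $1$ at $b=0$. We can thus fix $b\in]0,1]$ with $\lambda_n(b)\ne1$ for all $n\ne\bar n$. Put
$$
\phi_{n,k}=\big(F_n(\rhoe_k)/F(\rhoe_k)\big)^{b/2},\qquad \Phi_k=\sum_{n\ne\bar n}\frac{\phi_{n,k}}{\lambda_n(b)-1}.
$$
Without the pulse, and with $s_k$ of law $p_m$, the mean increment of $\Phi_k$ would be exactly $\sum_n\phi_{n,k}$. For $k<\tau$, the law of $s_k$ is within $r+C\bar\alpha$ of $p_m$. By~\eqref{eq:pop} and~\eqref{eq:corr}, the pulse changes each $\phi_{n,k}$ by at most $(C\epsilon R(\rhoe_k))^b$, and $R(\rhoe_k)\le R(\rhoe_k)^b\le\sum_n\phi_{n,k}$. Hence
\begin{equation}\label{eq:Phi}
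\EE{\Phi_{k+1}\mid\FF_k}-\Phi_k\ge\big(1-C(r+\bar\alpha+\epsilon^b)\big)\sum_{n\ne\bar n}\phi_{n,k}\ge\tfrac12R(\rhoe_k).
\end{equation}
If $\tau>t_1$, then $|\Phi_k|\le C$ for $t_1\le k\le\tau$, by~\eqref{eq:K}. Optional stopping and~\eqref{eq:corr} give
$$
\mathbb E\Big(\sum_{t_1\le k<\tau}|\alpha_k|\Big)\le C\epsilon\le x_0 .
$$
By proposition~\ref{prop:hold} with $t'=t_1+d$, (ii) occurs at $\tau$ with probability at most $1/4$. By~\eqref{eq:contract} and~\eqref{eq:max}, (iii) occurs at $\tau$ with probability at most $C\epsilon/r\le1/8$.

\emph{The time $\tau$ is not too long.} Define $w_{t_1}=e^{-h_{t_1}}$ and
$$
w_{k+1}=w_k\,\frac{\mathrm{Tr}\,\MT_{s_k}\DD_{\alpha_k}(\varrho_k)}{\mathrm{Tr}\,\MT_{s_k}\DD_{\alpha_k}(\rhoe_k)} .
$$
The maps $\MT_s\DD_\alpha$ are linear and positive, so the inequality $\rhoe_k\ge w_k\varrho_k$ propagates. In particular $w_k\le1$. For $k<\tau$,
\begin{equation}\label{eq:w}
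\EE{\log w_{k+1}\mid\FF_k}-\log w_k\ge\sum_sp_m(s)\log\frac{p_m(s)}{p_{\bar n}(s)}-C(r+\bar\alpha).
\end{equation}
The sum is a positive relative entropy, and the right-hand side is at least half of it for small $r$ and $\bar\alpha$. Optional stopping yields $\EE{\tau-t_1}\le Ch_{t_1}$.

By Markov's inequality and~\eqref{eq:h}, with probability at least $1/2$ case (i) occurs within $C_*(h_t+1)$ steps. At that time some $n\ne\bar n$ has $F_n(\rhoe_\tau)\ge r^2/(2\nu^2)$. Prescribing $\omega_n$ produces a kick, by (P5).
\end{proof}

\begin{lem}\label{lem:seed}
If a kick is emitted at time $t$, or if $B_t>x_0/2$, then with probability at least $c_*$ a quiet run of length $L_0$ ends at some time in $[t,t+d+C_*]$.
\end{lem}

\begin{proof}
It suffices to reach $F(\rho_k)\ge c_1$ at some time $k\in[t,t+d+C_*]$. Indeed, we then prescribe $\max(J,T(\mu^{L_0}))+L_0$ outcomes of $\omega_{\bar n}$ and use (P1) and (P6).

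If $B_t>x_0/2$, proposition~\ref{prop:average}(b) gives $\EE{F(\rho_{t+d})}\ge2c_1$, so $F(\rho_{t+d})\ge c_1$ with probability at least $c_1$.

Assume now that a kick is emitted at $t$. It is enough to make some kick arrive when the cavity is within $f/2$ of a Fock state. By (P3) its fidelity is then at least $f/2$. By (P4) and (P3), $J_1$ outcomes of $\omega_{\bar n}$ raise it to at least $1-f/2\ge c_1$.

If $d\ge J_1$, wait until time $t+d-J_1$. Choose a level $m$ where the cavity has population at least $1/\nu$, and prescribe $J_1$ outcomes of $\omega_m$. By (P4) no kick arrives meanwhile. By (P3), the kick $\alpha_t$ finds the cavity close to $\ket m\bra m$.

If $d<J_1$, we use two further kicks. By (P2), some $m'\ne\bar n$ has $F_{m'}(\DD_{\alpha_t}\rhoe_t)\ge1/(2\nu)\ge f/2$. Prescribe $\omega_{m'}$ until the next kick is emitted, at a time $t_1$. By (P4) and (P5), $J_1<t_1-t\le C_*$. By (P3), all populations of $\DD_{\alpha_{t_1}}\rhoe_{t_1}$ are at least $f/2$. At time $t_1+d+1$ this kick has reached the cavity, no other has been emitted, and all populations of the filter are still at least $f\underline p^{J_1}/4$.

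At that time choose a level $m$ where the cavity has population at least $1/\nu$. If $m=\bar n$, then $F\ge c_1$ and we are done. Otherwise prescribe $\omega_m$. By (P5) the next kick is emitted at a time $t_2\le t_1+C_*$, and we continue with $\omega_m$ until it arrives. The cavity has then undergone $t_2-t_1-1\ge J_1$ outcomes of $\omega_m$ without a kick, and (P3) applies.
\end{proof}

The next lemma is the geometric growth of silences described in the introduction.

\begin{lem}\label{lem:grow}
Assume that a quiet run of length $L\ge L_0$ ends at time $t$. With probability at least $c_*$, independently of $L$:
\begin{itemize}
\item if $L\ge d$, the loop is $x_0$-locked at time $t+T$;
\item if $L<d$, a quiet run of length at least $(1+\gamma/2)L$ ends at a time in $[t+d,t+2d]$.
\end{itemize}
Consequently, with probability at least $(d+2)^{-C_*}$, the loop is $x_0$-locked within $C_*(d+1)\log(d+2)$ steps.
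\end{lem}

\begin{proof}
Put $H=\lfloor\gamma L\rfloor$, so that $K^H\mu^L\le1$ and $H-T\ge\gamma L/2$. By~\eqref{eq:K} and induction, $R(\rhoe_{t+j})\le K^j\mu^L\le K^{j-H}$ for $0\le j\le H$, \emph{whatever the outcomes}. Thus only corrections are emitted in $[t-L,t+H]$. Summing two geometric series in~\eqref{eq:corr} gives
\begin{equation}\label{eq:silence}
\sum_{k=t-L}^{t+H}|\alpha_k|\le C\epsilon\le x_0 .
\end{equation}
Let $t_1=\max(t,t-L+d)$. By~\eqref{eq:return}, $F(\rho_{t_1})\ge c_1$ with probability at least $c_1$, however many kicks have arrived since $t$. Prescribe $\omega_{\bar n}$ from $t_1$ to $t_2=t_1+T$. By (P1) and (P6), $1-F(\rho_{t_2})\le x_0$ and $R(\rhoe_{t_2})\le x_0$.

If $L\ge d$, then $t_2=t+T\le t+H$ and $t_2-d\ge t-L$. So~\eqref{eq:silence} gives $B_{t_2}\le x_0$.

If $L<d$, the pulses that arrive in $[t_2,t+d+H[$ are emitted in $[t-L+T,t+H[$. By~\eqref{eq:silence} and lemma~\ref{lem:lock}(a), with probability at least $3/4$ a quiet run starts at $t_2$ and ends at $t+d+H$. Its length is $L+H-T\ge(1+\gamma/2)L$.

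The last claim follows by repeating this step at most $C\log(d+2)$ times.
\end{proof}

\subsection{Settling time}

\begin{thm}\label{thm:time}
Assume that $\varsigma\in]0,1/2[$, and choose the parameters as in theorem~\ref{thm:conv}. There is a constant $A$ such that, for every $d\ge0$, every $\rho_0$ and every $\delta\in]0,1/2]$,
$$
\mathbb P\Big(F(\rho_k)\ge1-\delta\ \text{ for all } k\ge\big((d+2)/\delta\big)^A\Big)\ge1-\delta .
$$
\end{thm}

\begin{proof}
The waiting time in lemma~\ref{lem:wake} is proportional to $h_t$. We first show that each kick resets this quantity. We have $\MM_s(\varrho)\ge\MT_s(\varrho)\ge\varsigma\KK_0(\varrho)$ for every state $\varrho$. If a kick is emitted at $k$, then
$$
\rhoe_{k+J_1}\ge\varsigma^{2J_1}\,\KK_{\alpha_{k+J_1-1}}\cdots\KK_{\alpha_{k-J_1}}(\rhoe_{k-J_1}).
$$
By (P4), $\alpha_k$ is the only kick in this product. Without the corrections, the product equals $\KK_0^{J_1}\DD_{\alpha_k}\KK_0^{J_1}(\rhoe_{k-J_1})$. This is within $f/4$ of $\diag\DD_{\alpha_k}(\diag\rhoe_{k-J_1})$, which is at least $f\II$ by (P2). So $\rhoe_{k+J_1}\ge\frac12\varsigma^{2J_1}f\,\II$, that is,
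\begin{equation}\label{eq:reset}
h_{k+J_1}\le C_*\quad\text{after every kick.}
\end{equation}

Take $x=\delta^2/C\le x_0$, with $C$ so large that the failure probability in lemma~\ref{lem:lock}(b) is at most $\delta/2$ for $y=\min(\delta,r)$. It remains to reach an $x$-locked state in polynomial time with probability at least $1-\delta/2$. By lemma~\ref{lem:lock}(b) and Markov's inequality in~\eqref{eq:decay}, an $x_0$-locked loop is $x$-locked $d+\lceil C\log(2/x)\rceil$ steps later with probability at least $1/2$.

Let $\Delta=\lceil C_*((d+1)\log(d+2)+\log(2/x))\rceil\ge J_1$, with $C_*$ large, and cut time into rounds. A round starting at $t$ is \emph{short} if a kick is emitted at $t$ or if $B_t>x_0/2$; it then lasts $\Delta$ steps. Otherwise it is \emph{long}; it then ends at the next kick or after $\Delta+\lceil C_*(h_t+1)\rceil$ steps, whichever comes first. Conditionally on the past:
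\begin{itemize}
\item by lemmas~\ref{lem:seed} and~\ref{lem:grow}, a short round contains an $x$-locked time with probability at least $q=(d+2)^{-C_*}$;
\item by lemma~\ref{lem:wake}, with probability at least $c_*$ a long round contains an $x$-locked time or ends with a kick. In the remaining case we call it \emph{wasted}.
\end{itemize}
Two consecutive rounds thus contain an $x$-locked time with probability at least $c_*q$. Put
$$
n=\Big\lceil\frac{\log(4/\delta)}{c_*q}\Big\rceil,\qquad j=\Big\lceil\frac{\log(8n/\delta)}{c_*}\Big\rceil .
$$
The first $2n$ rounds contain no $x$-locked time with probability at most $(1-c_*q)^n\le\delta/4$. In the sequence of the first $2n$ long rounds, $j$ consecutive terms are wasted with probability at most $2n(1-c_*)^j\le\delta/4$.

Assume that neither event occurs, and consider the rounds up to the first $x$-locked time. By~\eqref{eq:h}, a short round adds at most $C\Delta$ to $h$, and a long round multiplies $h+\Delta$ by at most $C_*$. A long round that is not wasted, and is not the last round, ends with a kick. It is followed by a short round, at whose end $h\le C_*\Delta$ by~\eqref{eq:reset}. Hence every long round starts with $h\le C_*^{j+1}n\Delta$, and the total duration is at most $C_*^{j+3}n^2\Delta$. Since $j$ is logarithmic in $n/\delta$, this is bounded by a fixed power of $(d+2)/\delta$.
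\end{proof}

\begin{rem}
Some power of $d$ is unavoidable: from a wrong Fock state, the fidelity is zero up to time $d$ under any controller. We have not tried to optimize $A$. The hypothesis $\varsigma>0$ is used only for~\eqref{eq:reset}, and we do not know whether theorem~\ref{thm:time} holds for $\varsigma=0$. With an ideal detector, the controller can flip each outcome itself with a fixed probability $\varsigma\in]0,1/2[$. The theorem then gives a mean fidelity of at least $1-2\delta$ after the same time.
\end{rem}

\section{Convergence rate around the target state}\label{sec:rate}

In this section $\varsigma=0$ and $1\le\bar n\le\nmax-1$. We compare the blind controller with that of~\cite{amr}, which knows $\rho_k$ and $d$. Near the target, the latter applies
$$
\alpha_k=\epsilon\,\tr{\bar\rho\,\big[\KK_{\alpha_{k-1}}\cdots\KK_{\alpha_{k-d}}(\rho_k),\aaa\big]}.
$$
In the loops linearized at the target, the outcomes are independent with law $p_{\bar n}$. Let $\Lb$ and $\Lp(d)$ be the largest Lyapunov exponents of the two linearized loops (see Appendix~\ref{app:lyap}). By~\cite[Proposition~1]{amr}, the largest exponent in open loop is
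$$
\Lo=\max_{n\ne\bar n}\ \frac12\sum_sp_{\bar n}(s)\log\frac{p_n(s)}{p_{\bar n}(s)}<0 .
$$
Set $\xi_g=-\tan\vartheta\tan\varphi_{\bar n}$ and $\xi_e=\tan\vartheta\cot\varphi_{\bar n}$. We assume that
\begin{equation}\label{eq:H}
\varphi_{\bar n-1},\varphi_{\bar n+1}\in\left]0,\tfrac\pi2\right[,\qquad
\Lo<\log\cos\vartheta,\qquad \frac1{2\bar n+1}\notin\{\xi_g,\xi_e\}.
\end{equation}
The example of~\cite{amr} has $\nmax=10$, $\bar n=3$, $\vartheta=0.2$ and $\varphi_{\bar n}=\pi/4$. It satisfies~\eqref{eq:H}, with $\Lo=\frac12\log|\cos2.8|\approx-0.0298$, $\log\cos\vartheta\approx-0.0201$ and $\xi_e=-\xi_g\approx0.203$.

\begin{thm}\label{thm:rate}
Assume $\varsigma=0$, $1\le\bar n\le\nmax-1$, condition~\eqref{eq:H} and $0<\epsilon\le1/(2\bar n+1)$.
\begin{itemize}
\item[(a)] $\Lb$ does not depend on $d$ and satisfies $\Lo\le\Lb<\log\cos\vartheta$. It tends to $\Lo$ as $\epsilon\to0$.
\item[(b)] For fixed $\epsilon$, $\Lp(d)=\log\cos\vartheta+O(1/d)$ as $d\to\infty$. In particular $\Lb<\Lp(d)$ for all large $d$.
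\item[(c)] If the parameters are also as in theorem~\ref{thm:conv}, then for every $d$ the nonlinear blind loop satisfies $\limsup_k\frac1k\log\|\rho_k-\bar\rho\|\le\Lb$ almost surely.
\end{itemize}
\end{thm}

\begin{proof}
We recall the linearization of~\cite[Section~4.3]{amr}. The control acts only on $x_k=\bra{\bar n}\rho_k\ket{\bar n-1}$, $y_k=\bra{\bar n+1}\rho_k\ket{\bar n}$ and their conjugates. The other entries evolve as in open loop, with a largest exponent $\Lambda'\le\Lo$. With $\sigma=\cos\vartheta$, $\kappa=(2\bar n+1)\epsilon\in]0,1]$ and $\xi_k=\xi_{s_k}$, one has
\begin{gather*}
x_{k+1}=\sigma(1-\xi_k)\big(x_k-\sqrt{\bar n}\,\alpha_{k-d}\big),\qquad
y_{k+1}=\sigma(1+\xi_k)\big(y_k+\sqrt{\bar n+1}\,\alpha_{k-d}\big),\\
\alpha_k=-\kappa\sum_{j=1}^d\sigma^j\alpha_{k-j}+\epsilon\sigma^d\big(\sqrt{\bar n}\,x_k-\sqrt{\bar n+1}\,y_k\big).
\end{gather*}
The $\xi_k$ are centered, and $0<|\xi_k|<1$ by~\eqref{eq:H}. Put $a=\bar n/(2\bar n+1)$, $b=1-a$ and
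$$
X_k=-\sigma^{-k}x_k/\sqrt{\bar n},\qquad Y_k=\sigma^{-k}y_k/\sqrt{\bar n+1},\qquad Z_k=\sigma^{-k}\alpha_{k-d}.
$$
This removes $\sigma$ from the equations:
\begin{equation}\label{eq:XYZ}
\begin{gathered}
X_{k+1}=(1-\xi_k)(X_k+Z_k),\qquad Y_{k+1}=(1+\xi_k)(Y_k+Z_k),\\
Z_{k+d}=-\kappa\big(aX_k+bY_k+Z_k+\dots+Z_{k+d-1}\big).
\end{gathered}
\end{equation}
If $\ell_d$ is the largest exponent of~\eqref{eq:XYZ}, then $\Lp(d)=\max(\Lambda',\log\sigma+\ell_d)$.

\emph{Proof of (a).} The linearized blind loop is block triangular. The filter evolves by itself, as the closed loop with $d=0$. It feeds the delay line, which is nilpotent, and the line feeds the open-loop cavity. By Appendix~\ref{app:lyap},
$$
\Lb=\max(\Lo,\Lp(0))=\max(\Lo,\log\sigma+\ell_0).
$$
This does not depend on $d$, and upper semi-continuity gives the limit as $\epsilon\to0$. It remains to show that $\ell_0<0$. For $d=0$, one step multiplies the vector $(-X_k,Y_k)$ by
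$$
\begin{pmatrix}1-\xi_k&0\\0&1+\xi_k\end{pmatrix}Q,\qquad
Q=\begin{pmatrix}1-\kappa a&\kappa b\\ \kappa a&1-\kappa b\end{pmatrix}.
$$
These matrices have positive entries, so $\ell_0$ is the growth rate of the sum $\Sigma_k$ of the entries of a positive solution. The columns of $Q$ add up to $1$. We may thus write the image of $(-X_k,Y_k)$ under $Q$ as $\frac12\Sigma_k(1-m_k,1+m_k)$, with $|m_k|\le1$. Then
$$
\Sigma_{k+1}=(1+\xi_km_k)\Sigma_k,\qquad m_{k+1}=(1-\kappa)\frac{m_k+\xi_k}{1+\xi_km_k}-\frac{\kappa}{2\bar n+1}.
$$
The quantity $\EE{\log(\Sigma_{k+2}/\Sigma_k)\mid\FF_k}$ is a continuous function of $m_k\in[-1,1]$. By Jensen's inequality it is negative, unless $m_k=0$ and $m_{k+1}=0$ for both outcomes. This case is impossible, because for $m_k=0$ the mean of $m_{k+1}$ is $-\kappa/(2\bar n+1)$. By compactness, $\ell_0<0$.

\emph{Proof of (b).} Subtracting two consecutive instances of the last equation of~\eqref{eq:XYZ} gives, for $k\ge d$,
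$$
Z_{k+1}=(1-\kappa)Z_k-\kappa\,\xi_{k-d}\big(b(Y_{k-d}+Z_{k-d})-a(X_{k-d}+Z_{k-d})\big).
$$
Let $V_k=\EE{|X_k|^{1/2}+|Y_k|^{1/2}+w|Z_k|^{1/2}}$. Since $\mathbb E\sqrt{1\pm\xi_k}<1$ and $\sqrt{1-\kappa}<1$, a large weight $w$ gives
$$
V_{k+1}\le\theta V_k+CV_{k-d},
$$
where $\theta<1\le C$ now depend on $\epsilon$, but not on $d$. By induction $V_k=O(\zeta^k)$ with $\zeta^d=C/(1-\theta)$. Jensen's inequality yields $\ell_d\le\frac2d\log\frac C{1-\theta}$.

For the lower bound let $d\ge2$. The vector $(X_k+Z_k,Y_k+Z_k,Z_{k+1},\dots,Z_{k+d-1})\in\CC^{d+1}$ is a surjective linear image of the state, and it obeys a closed linear recursion. Expanding along the rows that only shift the $Z$'s, we see that the determinant of this recursion has modulus
$$
\kappa\left|\det\begin{pmatrix}1-\xi_k&0&1\\0&1+\xi_k&1\\a&b&1\end{pmatrix}\right|
=\kappa\,|\xi_k|\,\Big|\frac1{2\bar n+1}-\xi_k\Big| .
$$
By~\eqref{eq:H} it is non-zero for both outcomes, and it does not depend on $d$. Hence $\ell_d\ge-C/(d+1)$. Since $\Lambda'<\log\sigma$, this proves (b).

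\emph{Proof of (c).} Let $\Xi_k$ be the deviation of $(\rho_k,\rhoe_k,\alpha_{k-1},\dots,\alpha_{k-d})$ from the equilibrium. It tends to $0$ by theorem~\ref{thm:conv}, and the dynamics is smooth near $0$. Fix $j$. If the outcomes from time $k$ on form the word $u$ of length $j$, then $\|\Xi_{k+j}\|\le(\|A_u\|+o(1))\|\Xi_k\|$ as $k\to\infty$, where $A_u$ is the corresponding product of linearized maps. The conditional probability of $u$ tends to $\prod_ip_{\bar n}(u_i)$. By the strong law for bounded martingale differences, so does its frequency among successive blocks of length $j$. The upper limit in (c) is thus at most $\frac1j\EE{\log\|A_u\|}$, which tends to $\Lb$ as $j\to\infty$.
\end{proof}

\begin{rem}
The limit in (b) has a simple reading. The predictor assumes that a coherence decays during the delay by its mean factor $\cos^d\vartheta$, whereas a typical coherence decays faster. The pulse that arrives is then larger than the error it should cancel, and it sets the rate. In the example of~\cite{amr} with a small gain, the blind exponent is close to $-0.0298$, while the predictor exponent tends to about $-0.0201$. This compares almost sure asymptotic rates, not mean fidelities or transients.
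\end{rem}

\section{Conclusion}

In the truncated, lossless photon box with small feedback parameters, the controller designed for zero delay has an infinite delay margin. With a non-zero fault rate, its settling time is polynomial in a delay that it never estimates. For an ideal detector, under the assumptions of theorem~\ref{thm:rate}, its local exponent is even better than that of the predictor loop for long delays.

Several questions remain open. We do not know the best exponent in theorem~\ref{thm:time}, nor whether theorem~\ref{thm:conv} extends to large kicks. Also, the growth of silences needs a filter that can become arbitrarily confident. A filter that models photon loss cannot, and our results do not cover that case.

\appendix

\section{Two facts on stochastic processes}\label{app:stoch}

Let $V_k\ge0$ and $b_k\ge0$ be adapted, and let $\tau\ge t$ be a stopping time. Assume that $\EE{V_{k+1}\mid\FF_k}\le V_k+b_k$ for $t\le k<\tau$. Optional stopping at the first time where $V_k>y$ gives, conditionally on $\FF_t$,
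\begin{equation}\label{eq:max}
\PP{V_k>y\text{ for some }k\in[t,\tau]}\le\frac1y\Big(V_t+\mathbb E\sum_{t\le k<\tau}b_k\Big).
\end{equation}
L\'evy's zero-one law states that $\PP{\mathcal C\mid\FF_t}\to\mathbf 1_{\mathcal C}$ almost surely, for every event $\mathcal C$ in the $\sigma$-field generated by all the $\FF_t$. If these conditional probabilities are bounded below by a positive constant, then $\PP{\mathcal C}=1$. See~\cite{williams} for optional stopping and for this law.

\section{Lyapunov exponents of random matrix products}\label{app:lyap}

Let $A_1,A_2,\dots$ be independent and identically distributed $n\times n$ matrices taking finitely many values. Their largest Lyapunov exponent is
$$
\Lambda=\lim_k\frac1k\EE{\log\|A_k\cdots A_1\|}=\inf_k\frac1k\EE{\log\|A_k\cdots A_1\|},
$$
which is also the almost sure limit of $\frac1k\log\|A_k\cdots A_1\|$ \cite{fk}. Being an infimum, it is upper semi-continuous in the values of the matrices. Since $|\det A|\le\|A\|^n$, we have $\Lambda\ge\frac1n\EE{\log|\det A_1|}$.

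If the matrices are block triangular, $\Lambda$ is the largest of the exponents of the diagonal blocks. This is classical. We recall the argument, because the delay line is not invertible. It suffices to treat two blocks, and the lower bound is clear. Let $\lambda$ exceed both exponents. For some $j$ and some small $b\in]0,1]$, the norm of a product of $j$ copies of either diagonal block has a moment of order $b$ at most $e^{bj\lambda}$. Products of length $k$ then have moments $O(e^{bk\lambda})$. The off-diagonal block of $A_k\cdots A_1$ is a sum of $k$ terms. Each is bounded by a constant times the norms of two independent such products, of total length $k-1$. So $\EE{\|A_k\cdots A_1\|^b}=O(ke^{bk\lambda})$, and $\Lambda\le\lambda$ by Jensen's inequality.

\end{document}
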